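# ATTAINABLE TEMPERATURE FIELDS IN INDUCTION HEATING WITH NONLOCAL RADIATION: UNIVERSAL BOUNDS AND A CONTROLLABILITY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which temperature fields can be produced in the growth cavity of an induction furnace when the number, positions and currents of the coils are free. Suppose that the heat conductivity grows at most quadratically with the temperature in some layer surrounding the cavity. We prove that the stationary temperature differences along the cavity wall are then bounded, in an integral norm, independently of the nonnegative heat source and of its power. For conductivities between positive constants, a time-integrated bound holds for transient heating. Next, for constant permeability and prescribed coil currents of any fixed frequency, we determine all weak limits of Joule heat densities. Finally, we consider a smooth three-layer furnace with conductivity $k(x)y^m$, where $y$ is the temperature and $0\le m\le3$. The cavity gradient is approximately controllable on compact subsets if and only if $m>2$, whereas without cavity radiation it is so for all these $m$. For $m<3$ we identify all high-power limits of the rescaled gradient.

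**Key words.** induction heating, nonlocal radiation, approximate controllability, universal bounds, eddy currents, crystal growth

**AMS subject classifications.** 93B05, 49J45, 35Q61, 35B45

## 1. Introduction.

In sublimation growth of semiconductor crystals, material is transported to the seed by temperature differences within a hot cavity [KPS04]. The optimization of the temperature gradient under nonlocal radiation was studied in [MPT06, MY09], with the heat source as the control. Druet, Klein, Sprekels, Tröltzsch and Yousept [DKSTY11] replaced this idealized control by the voltages in finitely many ring coils. They proved well-posedness and derived first order optimality conditions. Related electrothermal problems are treated in [HPR15, MMR16].

These results concern a given actuator. They do not say which gradients can be reached at all, or whether a poor optimum can be repaired by more coils and more power. These are the questions studied here.

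**Problem formulation.** The furnace $\Omega\subset\mathbb R^3$, with boundary $\Gamma$, contains a transparent cavity $\Omega_0$ with wall $\Sigma$. As in [DKSTY11], the temperature $y$ solves

$$
\begin{cases}
-\operatorname{div}(\kappa(x,y)\nabla y)=f&\text{in }\Omega\setminus\Sigma,\\
[-\kappa\,\partial_n y]=G(\sigma y^4),\quad [y]=0&\text{on }\Sigma,\\
\kappa\,\partial_n y+\varepsilon\sigma y^4=\varepsilon\sigma y_0^4&\text{on }\Gamma .
\end{cases}\tag{1.1}
$$

Here $\sigma$ is the Stefan–Boltzmann constant, $\varepsilon$ the emissivity, and $G$ the radiation operator of Appendix B.

Let $j$ be the current density of a horizontal ring. An *inductor* is a finite superposition

$$
j_g=\sum_{l=1}^n u_l\,j(\cdot-x_l),\qquad n\in\mathbb N,\quad u_l\in\mathbb C,\quad x_l\in W,
$$

where the open set $W$ of positions may be small and remote, and overlapping windings are allowed. At frequency $\omega$, the inductor generates an eddy current $J$ in the conductors $O_c$, whose electrical conductivity is $\mathfrak s$. The resulting Joule heat is $f=|J|^2/(2\mathfrak s)$. In contrast to [DKSTY11], we work in the whole space, with constant permeability $\mu$ and prescribed coil currents.

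**Optimal control problem.** For a nonempty open set $\Omega'\Subset\Omega_0$ and $z\in L^2(\Omega')^3$, consider

$$
\mathcal V(z):=\inf\Big\{\tfrac12\int_{\Omega'}|\nabla y-z|^2:\ \omega>0,\ j_g\text{ an inductor}\Big\}.\tag{P}
$$

There is no control cost and no upper bound on the temperature. We obtain three results.

1. *Radiation imposes a universal bound.* If $\kappa\le\kappa_u(1+y)^m$ with $0\le m\le2$ in one layer around the cavity, then $y$ has bounded distance from the constants in $L^{3-m}(\Sigma)$, whatever the source $f\ge0$ (Theorem 3.2). This includes the bounded conductivities of [DKSTY11] and allows arbitrary material junctions. Only the sign of $f$ is used, so the electromagnetic model is irrelevant. For $\kappa$ between positive constants, Theorem 3.5 gives a transient version.

2. *The limits of Joule heats can be characterized.* For Lipschitz conductors and fixed $\omega$, they consist of the heat of a source-free eddy current plus an arbitrary nonnegative measure on the exposed conductor surface (Theorem 4.1). Bounded surface densities are reproduced with uniform convergence of the temperature.

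3. *The exponent $m=2$ is the exact threshold.* In a smooth three-layer furnace with $\kappa=k(x)y^m$ and $0\le m\le3$, we have $\mathcal V(z)=0$ for all gradients $z$ of harmonic functions on $\Omega_0$ if and only if $m>2$. Without cavity radiation this holds for all such $m$ (Theorem 5.1). For $m<3$, Theorem 5.2 describes the attainable gradients at high power. In particular, for $m=0$ they decay like the inverse square of the wall temperature.

Obstructions to controllability caused by universal bounds are known for other nonlinear equations, for instance those with superlinear absorption [Día96, FZ00]. There the state itself is bounded away from the control region. Here the state is unbounded, and $G$ conserves energy and annihilates constants. Bounds that are independent of the geometry of the source, but depend on its power, appear in [Pla26].

Our test functions come from Moser's estimates for supersolutions [Mos64]; see [Kas09] for nonlocal forms. The concentration of fields by remote sources is the idea behind localized potentials [Geb08, HLL18]. We need in addition to prescribe the limiting density and to exclude temperature peaks. To our knowledge, the three results above are new.

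Section 2 collects the assumptions. Sections 3, 4 and 5 contain the three results in the order stated, and two appendices provide the linear tools.

## 2. General assumptions and notation.

### 2.1. Notation.

We write $\langle\rho,\xi\rangle=\int_\Sigma\rho\xi$. The mean of $\rho$ over $\Sigma$ is $\bar\rho$, and $L^p_0(\Sigma)$ consists of the functions with mean zero. For a measure $f$, put

$$
[f]_\lambda:=\sup_{x,\,r>0}r^{-\lambda}|f|(B(x,r)).
$$

A *source* is a nonnegative measure on $\overline\Omega$ with $[f]_\lambda<\infty$ for some $\lambda\in(1,2]$. Its *power* is $f(\overline\Omega)$.

Let $\mathcal N$ denote convolution with $1/(4\pi|x|)$. Let $\mathcal J$ be the orthogonal complement of $\nabla H^1(O_c)$ in $L^2(O_c;\mathbb C^3)$. Its elements are extended by zero. The form

$$
\mathfrak a(J,K):=\int_{O_c}\big(\mathfrak s^{-1}J+i\omega\mu\,\mathcal NJ\big)\cdot\overline K
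$$

is bounded and coercive on $\mathcal J$. For $A\in L^2(O_c;\mathbb C^3)$ we define $J=\mathcal TA\in\mathcal J$ by

$$
\mathfrak a(J,K)=-i\omega\int_{O_c}A\cdot\overline K\qquad\forall K\in\mathcal J.\tag{2.1}
$$

Equivalently, for some $\phi\in H^1(O_c)$ with mean zero on each component,

$$
\mathfrak s^{-1}J=-i\omega(A+\mu\mathcal NJ)-\nabla\phi.\tag{2.2}
$$

The eddy current of an inductor is $\mathcal T(\mu\mathcal Nj_g)$.

### 2.2. Main assumptions on the data.

**(A1) Assumption on the geometry.** The sets $\Omega_0\Subset\Omega$ are bounded Lipschitz domains, and $\Sigma=\partial\Omega_0$ is piecewise $C^1$. The set $O_c\Subset\Omega$ is a nonempty finite union of Lipschitz domains with disjoint closures, and it does not meet $\Omega_0$. We denote by $U$ the unbounded component of $\mathbb R^3\setminus\overline{O_c}$ and call $S:=\partial U$ the *exposed surface*.

The ring current is $j=j_0(|x'|,x_3)e_\vartheta$, where $x'=(x_1,x_2)$ and $e_\vartheta$ is the azimuthal unit vector. Here $j_0\ge0$ is bounded and nonzero, and $j$ is supported in a solid torus $R$. The set $W$ is a nonempty open subset of the unbounded component of $\{x:(x+R)\cap\overline{O_c}=\emptyset\}$.

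**(A2) Assumption on the coefficients.** The function $\mathfrak s$ is measurable and lies between positive constants. The emissivity is measurable, with $0<\varepsilon_l\le\varepsilon\le1$ on $\Sigma\cup\Gamma$. Further, $y_0\in L^\infty(\Gamma)$ and $y_*:=\operatorname{ess\,inf}y_0>0$. The conductivity $\kappa\ge\kappa_l>0$ is measurable in $x$. On each interval $[y_*,N]$ it is bounded and Lipschitz in $y$, uniformly in $x$.

**(A3) Assumption on the insulation.** There are $m\in[0,3)$ and a Lipschitz function $\eta\ge0$, with $\eta=1$ on $\overline{\Omega_0}$ and $\eta=0$ on $\Gamma$, such that $\kappa(x,s)\le\kappa_u(1+s)^m$ wherever $\nabla\eta(x)\neq0$. We put $c_\eta:=\kappa_u\int_\Omega|\nabla\eta|^2$.

The last assumption is needed only in section 5.

**(A4) Three-layer furnace.** The domains $\Omega_0\Subset F\Subset\Omega$ have smooth connected boundaries. The conductor is $O_c=\Omega_1:=F\setminus\overline{\Omega_0}$, so that $S=\partial F$. The insulation is $\Omega_2:=\Omega\setminus\overline F$. Moreover, $\kappa=k(x)y^m$ with $0\le m\le3$, where $k$ equals a constant $k_i>0$ in $\Omega_i$.

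## 3. State equation.

A *state* for the source $f$ is a function $y\in H^1(\Omega)\cap C(\overline\Omega)$ with $y\ge y_*$ such that

$$
\int_\Omega\kappa(\cdot,y)\nabla y\cdot\nabla\xi+\sigma\langle Gy^4,\xi\rangle+\int_\Gamma\varepsilon\sigma(y^4-y_0^4)\xi=\int\xi\,df\tag{3.1}
$$

for all $\xi\in H^1(\Omega)\cap C(\overline\Omega)$. By (B.1), $\langle G\varphi(y),\psi(y)\rangle\ge0$ whenever $\varphi$ and $\psi$ are both nondecreasing. We use this repeatedly.

**LEMMA 3.1.** *Assume* (A1) *and* (A2). *Every source has exactly one state. If sources $f_n$ converge weakly\* to $f$ and $\sup_n[f_n]_\lambda<\infty$ for some $\lambda\in(1,2]$, then their states converge to that of $f$ in $C(\overline\Omega)$ and in $H^1(\Omega)$. The same holds with $G$ replaced by zero.*

*Proof.* For $v\in C(\overline\Omega)$, let $\hat v$ be its truncation to $[y_*,N]$, where $N\ge\|y_0\|_\infty$. Solve the linear problem with conductivity $\kappa(\cdot,\hat v)$, radiation term $\sigma G\hat v^4$ and boundary term $\varepsilon\sigma(\hat v^3y-y_0^4)$. By Lemma A.1 and Schauder's theorem, the map $v\mapsto y$ has a fixed point.

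Testing with $(y_*-y)_+$ gives $y\ge y_*$. For $t\ge\|y_0\|_\infty$, testing with $(y-t)_+$ gives
$$\|(y-t)_+\|_{H^1}^2\le C\int(y-t)_+\,df.$$
The trace inequality of Lemma A.1, with $q=2\lambda>2$, then yields

$$
(t'-t)^qf(\{y>t'\})\le Cf(\{y>t\})^{q-1}\qquad(t'>t).
$$

By Stampacchia's lemma, $f(\{y>t\})=0$ for some $t$ independent of $N$, and hence $y\le t$. For large $N$, the fixed point is therefore a state. Its norms in $H^1$ and in a Hölder space are bounded in terms of $[f]_\lambda$.

For uniqueness we use the argument of [DKSTY11, Theorem 4.3]. Given two states, put $\xi=\min\{(y_1-y_2)_+,\delta\}$ and $E_\delta=\{0<y_1-y_2<\delta\}$. By (B.1), $(y_1^4-y_2^4)G\xi$ is nonnegative on $\Sigma\setminus E_\delta$ and is $O(\delta^2)$ on $\Sigma\cap E_\delta$. Testing the difference of the equations with $\xi$ gives

$$
\|\xi\|^2_{H^1}\le C\delta^2\Big(\int_{E_\delta}|\nabla y_2|^2+|\Sigma\cap E_\delta|\Big)=o(\delta^2).
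$$

Thus $y_1\le y_2$, and equality follows by symmetry.

Finally, compactness and uniqueness show that the states $y_n$ converge uniformly and weakly in $H^1$. Testing with $y_n-y$ gives strong convergence. ∎

**THEOREM 3.2 (universal bound).** *Assume* (A1)–(A3). *Let $y$ be the state of any source, and let $\theta$ be a median of $y$ on $\Sigma$. Then*

$$
\int_\Sigma|y^4-\theta^4|\le C(1+\theta)^{m+1},\qquad \|y-\theta\|_{L^1(\Sigma)}\le C(1+\theta)^{m-2},\tag{3.2}
$$

*and*

$$
\|y-\theta\|_{L^{3-m}(\Sigma)}\le C\qquad\text{if }m\le2.\tag{3.3}
$$

*The constant depends only on $\Omega_0,\varepsilon_l,\sigma,m$ and $c_\eta$. If $m=0$, let $M^{3/2}$ be the mean of $y^{3/2}$ over $\Sigma$, and let $\gamma$ be the spectral gap in* (B.2). *Then*

$$
\int_\Sigma\max\{y,M\}\,|y-M|^2\le\frac{9c_\eta}{16\sigma\gamma}.\tag{3.4}
$$

The proof rests on a bound for the radiative flux across an isotherm.

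**LEMMA 3.3.** *Under these assumptions, $\sigma\langle Gy^4,\mathbf 1_{\{y\ge t\}}\rangle\le4c_\eta\,t(1+t)^m$ for every $t>0$.*

*Proof.* Put
$$X=\int_{\{y<t\}}\kappa\eta^2|\nabla y|^2,\qquad Y=\int_{\{y<t\}}\kappa|\nabla\eta|^2\le c_\eta(1+t)^m.$$
Test (3.1) with $\eta^2(t-y)_+$. The source term is nonnegative and the radiation term is nonpositive. Hence $X\le2t\sqrt{XY}$, that is, $X\le4t^2Y$.

Next test with $\eta^2\varphi_\delta(y)$, where $\varphi_\delta(s)=\min\{(t-s)_+/\delta,1\}$. Since $\varphi_\delta'\le0$,

$$
-\sigma\langle Gy^4,\varphi_\delta(y)\rangle\le2\sqrt{XY}\le4tY.
$$

Let $\delta\to0$ and use $\langle Gy^4,1\rangle=0$. ∎

*Proof of Theorem 3.2.* We apply Lemma B.2, with its constant $C_\Sigma$, to $\rho=\sigma(y^4-\theta^4)$ and $R_0=L(1+\theta)^{m+1}$.

Levels $s\le-\sigma\theta^4$ carry no flux. Any other level with $|s|\le C_\Sigma R_0$ corresponds to a temperature $t$ with
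$$1+t\le(1+\theta)\big(1+(C_\Sigma L/\sigma)^{1/4}\big).$$
By Lemma 3.3, the hypothesis of Lemma B.2 holds provided that

$$
4c_\eta\big(1+(C_\Sigma L/\sigma)^{1/4}\big)^{m+1}\le L .
$$

Since $m+1<4$, this is true for a large $L$ independent of $f$ and $\theta$. The first estimate in (3.2) follows.

For $1\le p\le4$ we have $|y-\theta|^p\theta^{4-p}\le|y^4-\theta^4|$. Take $p=1$ or $p=3-m$ if $\theta\ge1$, and $p=4$ if $\theta<1$. This gives the second estimate in (3.2) and (3.3).

For (3.4), the Cauchy–Schwarz inequality shows that
$$(a^4-b^4)(b^{-1}-a^{-1})\ge\tfrac{16}9(a^{3/2}-b^{3/2})^2\qquad(a,b>0).$$
Also, $|a^{3/2}-b^{3/2}|\ge\max\{a,b\}^{1/2}|a-b|$. By (B.1) and (B.2), the radiative entropy production therefore satisfies

$$
-\sigma\langle Gy^4,1/y\rangle\ge\frac{16\sigma\gamma}9\int_\Sigma\max\{y,M\}|y-M|^2.\tag{3.5}
$$

Testing (3.1) with $\eta^2/y$ bounds the left-hand side by

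$$
\int_\Omega\kappa\big(2\eta\nabla\eta\cdot\nabla\log y-\eta^2|\nabla\log y|^2\big)\le\int_\Omega\kappa|\nabla\eta|^2\le c_\eta.\qquad∎
$$

**COROLLARY 3.4.** *Assume* (A1)–(A3) *with $m=0$. Suppose that in $\Omega_0$ the conductivity is a bounded function $\kappa_0(y)$ of the temperature alone. For all sources with $f(\Omega_0)=0$,*

$$
\int_{\Omega_0}\operatorname{dist}(x,\Sigma)\,|\nabla y|^2\le\frac C{1+\theta},
$$

*with $C$ independent of $f$.*

*Proof.* The function $\int_\theta^y\kappa_0$ is harmonic in $\Omega_0$. By the preceding proof with $p=2$, its squared $L^2(\Sigma)$ norm is at most $C/(1+\theta)$. Now use Dahlberg's estimate $\int_{\Omega_0}\operatorname{dist}(x,\Sigma)|\nabla v|^2\le C\|v\|^2_{L^2(\Sigma)}$ for harmonic functions on Lipschitz domains [Dah80]. ∎

Pulsed heating cannot circumvent the obstruction, as the next result shows.

**THEOREM 3.5 (transient heating).** *Assume* (A1) *and* (A2). *Let $\kappa$ and a measurable heat capacity $c_v(x)$ lie between positive constants. Let $y\ge y_*$ be a bounded function in $L^2(0,T;H^1(\Omega))\cap C([0,T];L^2(\Omega))$ that satisfies*

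$$
c_v\partial_ty-\operatorname{div}(\kappa\nabla y)+\sigma G(y^4)\,\delta_\Sigma=f
$$

*in distributions on $\Omega\times(0,T)$, with $0\le f\in L^1$. Then*

$$
\int_0^T\min_{a\in\mathbb R}\|y(t)-a\|_{L^2(\Sigma)}\,dt\le C(1+T),
$$

*where $C$ is independent of $f$, $T$, $y(0)$ and $\sup y$.*

*Proof.* Take $\eta=\min\{1,\operatorname{dist}(\cdot,\Gamma)/d_0\}$ with $d_0<\operatorname{dist}(\Sigma,\Gamma)$. Let $\ell(t)$ be the mean of $\log y(t)$ with weight $c_v\eta^2$. Define $M(t)$ as in (3.4), and put $\delta(t)=\|y(t)-M(t)\|_{L^2(\Sigma)}$.

On a Lipschitz domain, $\inf_a\|v-a\|_{L^2(\Omega)}\le C\|\eta\nabla v\|_{L^2(\Omega)}$ [BS88]. Together with the trace theorem and Jensen's inequality on $\Sigma$, this gives
$$(\ell-\log M)_+\le C\|\eta\nabla\log y\|_{L^2(\Omega)}.$$
Test the equation with $\eta^2/y$, which is justified by Steklov averaging. Using (3.5) and Young's inequality, we obtain

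$$
\ell'\ge c\,Q-C,\qquad Q:=(\ell-\log M)_+^2+M\delta^2+\delta^3 .
$$

We claim that $Q\ge c\,\delta(1+\ell_+)^{4/3}$ whenever $\delta\ge1$. This is clear if $\ell\le1$. If $\ell>1$ and $\log M\ge\ell/2$, then $Q\ge e^{\ell/2}\delta^2$. In the remaining case, $Q\ge\ell^2/4+\delta^3\ge c\,\ell^{4/3}\delta$.

Let $\Psi(s)=\int_0^s(1+\tau_+)^{-4/3}d\tau$. It follows that $\frac d{dt}\Psi(\ell)\ge c\,\delta-C$. Since $\min\{0,\log y_*\}\le\Psi(\ell)\le3$, integration proves the assertion. ∎

*Remark* 3.6. The constant in (3.4) has a physically relevant size. For a spherical cavity with constant emissivity, $\gamma=\varepsilon$. Take a cavity of radius 5 cm with $\varepsilon=0.8$, and insulation with $\kappa\le0.5$ W/(m K) between the radii 7 cm and 17 cm. At $M=2400$ K, no heat source produces a root mean square deviation of the wall temperature above 351 K.

## 4. Attainable heat sources.

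We introduce the space of *source-free eddy currents*

$$
\mathcal X_\omega:=\{J\in\mathcal J:\ \mathfrak a(J,K)=0\ \text{ for all }K\in\mathcal J\text{ with }\operatorname{curl}\mathcal NK=0\text{ in }U\}.
$$

Thus the homogeneous equation is imposed for all test currents whose magnetic field vanishes in the exterior. Let

$$
\mathcal F_\omega:=\Big\{\frac{|J|^2}{2\mathfrak s}\,dx+\nu:\ J\in\mathcal X_\omega,\ \nu\text{ a finite nonnegative measure on }S\Big\}.
$$

Neither set depends on the ring or on $W$.

Since $\|\mathcal NJ\|_\infty\le C\|J\|_{L^2}$, equation (2.2) and Lemma A.1 provide some $\lambda\in(1,2)$ with

$$
\big[|\mathcal TA|^2\big]_\lambda\le C\big[|A|^2\big]_\lambda .\tag{4.1}
$$

In particular, the Joule heat of an inductor is a source.

**THEOREM 4.1.** *Assume* (A1) *and* (A2), *and fix $\omega>0$.*

(i) *A measure is the weak\* limit of a sequence of Joule heats of inductors if and only if it belongs to $\mathcal F_\omega$.*

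(ii) *Let $f_0$ be the Joule heat of an inductor, and let $0\le g\in L^\infty(S)$. There are inductors whose Joule heats converge weakly\* to $f_0+g\,dS$, and whose states converge to the state of $f_0+g\,dS$ in $C(\overline\Omega)$ and in $H^1(\Omega)$. If $f_0=0$, real amplitudes suffice.*

We prepare the proof with three lemmas. Put $A_x=\mu\mathcal Nj(\cdot-x)$ and $D_x=\operatorname{curl}\big(e_3/(4\pi|\cdot-x|)\big)$.

**LEMMA 4.2.** *The families $\{A_x\}_{x\in W}$ and $\{D_x\}_{x\in U}$ have the same closed real span $\mathcal A$ in $C(\overline{O_c})^3$. The eddy currents of inductors form a dense subspace of $\mathcal X_\omega$.*

*Proof.* We have $j=\operatorname{curl}(be_3)$ with $b(x)=\int_{|x'|}^\infty j_0(s,x_3)\,ds$. The function $b$ has compact support and positive integral.

For a vector measure $K$ on $\overline{O_c}$, put $\alpha(x)=\int A_x\cdot dK$ and $\beta(x)=\int D_x\cdot dK$. Then $\alpha$ is harmonic on the component of ring positions that contains $W$. The function $\beta$ is harmonic in $U$ and decays at infinity. For large $|x|$,

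$$
\alpha(x)=\mu\int b(s)\beta(x+s)\,ds .
$$

If $\beta\not\equiv0$, its expansion at infinity has a nonzero leading homogeneous term. The leading term of $\alpha$ is $\mu\int b$ times this term. By analyticity, $\alpha=0$ on $W$ if and only if $\beta=0$ on $U$. The Hahn–Banach theorem gives the first claim.

For $K\in\mathcal J$, the function $\beta$ is the third component of $H=\operatorname{curl}\mathcal NK$, and $H$ is curl-free in $U$. If $\beta=0$, then $\partial_3H=\nabla H_3=0$. Decay and analyticity imply $H=0$ in $U$. The annihilator in $\mathcal J$ of the ring potentials is therefore the test space in the definition of $\mathcal X_\omega$. The second claim follows from (2.1) and the coercivity of $\mathfrak a$. ∎

**LEMMA 4.3.** *If $A_n\rightharpoonup0$ in $L^2(O_c)$ and $\zeta\in C_c^\infty(\mathbb R^3)$, then $\mathcal T(\zeta A_n)-\zeta\mathcal TA_n\to0$ in $L^2(O_c)$.*

*Proof.* Let $\phi_n$ and $\phi_n'$ be the potentials in (2.2) for $J_n=\mathcal TA_n$ and $J_n'=\mathcal T(\zeta A_n)$. They tend to zero weakly in $H^1$ and strongly in $L^2$. The same is true of $\psi_n=\phi_n'-\zeta\phi_n$. Since $\mathcal N$ is compact on $L^2(O_c)$,
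$$\mathfrak s^{-1}(J'_n-\zeta J_n)+\nabla\psi_n\to0\quad\text{in }L^2.$$
Moreover, since $J_n,J_n'\in\mathcal J$,
$$\int(J_n'-\zeta J_n)\cdot\nabla\overline{\psi_n}=\int\overline{\psi_n}\,J_n\cdot\nabla\zeta\to0.$$
Hence $\int\mathfrak s^{-1}|J_n'-\zeta J_n|^2\to0$. ∎

The next lemma spreads the heat over the whole exposed surface by means of a layer of quadrupoles.

**LEMMA 4.4.** *There is a function $g_*$ on $S$, lying between positive constants, with the following property. For every real $\zeta\in C_c^\infty(\mathbb R^3)$ there are $A_n^\zeta\in\mathcal A$ such that*

$$
A_n^\zeta\rightharpoonup0\ \text{in }L^2(O_c),\qquad\big[|A_n^\zeta|^2\big]_2\le C\|\zeta\|_\infty^2,\qquad\frac{|\mathcal TA_n^\zeta|^2}{2\mathfrak s}\overset{*}{\rightharpoonup}\zeta^2g_*\,dS .
$$

*Proof. Step* (i): *construction.* Fix $L\ge4$, to be chosen below. For small $r$, let $\{p_l\}$ be a maximal $Lr$-separated subset of $S$. Since $O_c$ is Lipschitz, we can choose points $x_l\in U\cap B(p_l,r)$ with $\operatorname{dist}(x_l,O_c)\ge cr$, and balls $B_l\subset O_c\cap B(p_l,r)$ of radius $cr$.

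The field $Q=\operatorname{curl}(e_3\,\partial_3|x|^{-1})$ is homogeneous of degree $-3$. Its translates $Q(\cdot-x_l)$ are multiples of derivatives of $D_x$ with respect to $x$, so they lie in $\mathcal A$. Define

$$
A_r^\zeta:=r^{5/2}\sum_l\zeta(p_l)\,Q(\cdot-x_l).
$$

For $x\in O_c$, put $d=\operatorname{dist}(x,S)$. We have $|x-x_l|\ge c(r+|x-p_l|)$. Counting the points $p_l$ in dyadic annuli gives
$$\sum_l(r+|x-p_l|)^{-a}\le Cr^{-2}(r+d)^{2-a}\qquad(a>2).$$
We use this with $a=3$, and with $a=11/4$ together with $|\zeta(p_l)-\zeta(x)|\le C_\zeta|x-p_l|^{1/4}$. The result is

$$
|A_r^\zeta|\le C\|\zeta\|_\infty\frac{r^{1/2}}{r+d},\qquad|A_r^\zeta-\zeta A_r^1|\le C_\zeta\frac{r^{1/2}}{(r+d)^{3/4}} .
$$

The set $\{d<t\}$ meets a ball of radius $s$ in volume at most $Cs^2t$. The first estimate therefore gives the bound on $[|A_r^\zeta|^2]_2$ and the weak convergence to zero. It also shows that every weak\* limit of $|A_r^1|^2$ is at most $C\,dS$. The second estimate gives $A_r^\zeta-\zeta A_r^1\to0$ in $L^2$.

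Choose $r_n\to0$ such that $|\mathcal TA^1_{r_n}|^2/(2\mathfrak s)$ converges weakly\* to a measure $\nu_*$. By Lemma 4.3, the corresponding limit for $A_{r_n}^\zeta$ is $\zeta^2\nu_*$. Since $\mathcal T$ is bounded, $\int\zeta^2d\nu_*\le C\int_S\zeta^2$. Hence $\nu_*=g_*\,dS$ with $g_*$ bounded.

*Step* (ii): *lower bound.* The field $\operatorname{curl}Q=\nabla\partial_3^2|x|^{-1}$ does not vanish identically on any ball. The rescaled balls $(B_l-x_l)/r$ range over a compact family that avoids the origin. Consequently, there are $K_l\in\operatorname{curl}C_c^\infty(B_l)^3\subset\mathcal J$ with

$$
\|K_l\|_{L^2}=1,\qquad r^{5/2}\int Q(\cdot-x_l)\cdot K_l\ge c'r,
$$

where $c'>0$ is independent of $l$, $r$ and $L$.

On $B_l$, the other terms of $A_r^1$ sum to at most $CL^{-3}r^{-1/2}$. They contribute at most $CL^{-3}r$ to the integral. Fix $L$ so large that $\int A_r^1\cdot K_l\ge c'r/2$.

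Now insert $K_l$ into (2.1) for $J=\mathcal TA_r^1$. The term containing $\mathcal NJ$ is $O(r^{3/2})$, so $\int_{B_l}|J|^2\ge cr^2$ for small $r$. The balls $B_l$ are disjoint. For $p\in S$ and small fixed $s$, at least $cs^2/r^2$ of them lie in $B(p,s)$. Thus $\nu_*(\overline{B(p,s)})\ge cs^2$, and differentiation of measures gives $g_*\ge c$. ∎

*Proof of Theorem 4.1.* We begin with (ii). Choose uniformly bounded smooth functions $\zeta_k$ with $\zeta_k^2g_*\to g$ in $L^1(S)$. Add $A_n^{\zeta_k}$ to the potential of the given inductor. The mixed term in the Joule heat tends weakly\* to zero as $n\to\infty$.

By Lemma 4.2, we may replace $A_n^{\zeta_k}$ by a real combination of ring potentials with uniform error at most $1/n$. A diagonal sequence of the resulting Joule heats converges weakly\* to $f_0+g\,dS$. By (4.1), it is bounded in $[\,\cdot\,]_\lambda$. Lemma 3.1 gives the convergence of the states.

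The sufficiency in (i) follows by a further diagonal argument. Indeed, eddy currents of inductors are dense in $\mathcal X_\omega$, and every nonnegative measure on $S$ is a weak\* limit of bounded densities of the same mass.

For the necessity, let $J_n$ be eddy currents of inductors whose Joule heats converge weakly\*. Along a subsequence, $J_n\rightharpoonup J\in\mathcal X_\omega$. It suffices to prove that $\zeta J_n\to\zeta J$ in $L^2$ for every $\zeta\in C_c^\infty(\mathbb R^3\setminus\overline U)$, since the defect measure is then supported on $S$.

The rings lie in $U$, so the applied magnetic fields $B_n$ are harmonic in $\mathbb R^3\setminus\overline U$. By (2.2),

$$
\operatorname{curl}(\mathfrak s^{-1}J_n)=-i\omega(B_n+\mu\operatorname{curl}\mathcal NJ_n)\quad\text{in }O_c .
$$

Thus $B_n$ is bounded in $H^{-1}(O_c)$ and, being harmonic, locally uniformly in $O_c$. The conductor contains an inner collar of $S$. By the maximum principle, $B_n$ is bounded on compact subsets of $\mathbb R^3\setminus\overline U$.

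It follows that $E_n=\zeta\mathfrak s^{-1}J_n$, $\operatorname{curl}E_n$ and $\operatorname{div}(\mathfrak sE_n)$ are bounded in $L^2(O_c)$, while $\mathfrak sE_n$ has zero normal trace. On a Lipschitz domain, such sequences are precompact in $L^2$ [Web80]. ∎

*Remark* 4.5. Suppose that the limiting state in (ii) strictly satisfies continuous pointwise bounds $y_a<y<y_b$. Then so do the approximating states, eventually, and the tracking term $\int_\Omega|\nabla y-z|^2$ of [DKSTY11] converges. Coils of any fixed frequency can thus imitate any bounded surface heater without violating these constraints. We assert no bound on the coil currents required.

## 5. Optimal control problem.

Throughout this section, (A1), (A2) and (A4) are in force. The Kirchhoff variable $v=y^{m+1}/(m+1)$ satisfies $\kappa\nabla y=k\nabla v$, and it is harmonic in $\Omega_0$ if $f(\Omega_0)=0$. Let $\mathcal P$ be the Poisson integral of $\Omega_0$. Normals on $\Sigma$, $S$ and $\Gamma$ point away from the cavity.

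We call the cavity gradient *approximately controllable* if, for every harmonic function $\psi$ on $\Omega_0$, there are inductors whose states satisfy $\nabla y\to\nabla\psi$ locally uniformly in $\Omega_0$.

**THEOREM 5.1 (controllability threshold).**

(i) *Let $m<3$. For every $\Omega'\Subset\Omega_0$ there is $C$ such that all sources with $f(\Omega_0)=0$ satisfy*
$$\sup_{\Omega'}|\nabla y|\le C(1+\theta)^{m-2}.$$
*If $m\le2$, these gradients form a precompact subset of $C(\overline{\Omega'})^3$. Approximate controllability then fails, even if all frequencies are admitted.*

(ii) *If $2<m\le3$, the cavity gradient is approximately controllable at every fixed frequency, with real amplitudes. If $G$ is replaced by zero, this is true for all $0\le m\le3$.*

*Proof of* (i). Put $V=\theta^{m+1}/(m+1)$. We have $|s^{m+1}-1|\le|s^4-1|$ for $s\ge0$, and $\theta\ge y_*$. Hence (3.2) gives

$$
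\|v-V\|_{L^1(\Sigma)}\le C\theta^{2m-2}.\tag{5.1}
$$

The same bound holds on $\Omega'$ for the harmonic function $v-V$ and its first and second derivatives. Since $2m-2<m+1$ and $y\ge y_*$, we obtain $y\ge c\theta$ on $\Omega'$. The estimate follows from $\nabla y=y^{-m}\nabla v$. For $m\le2$, the second derivatives of $y$ are locally bounded as well, which gives precompactness.

*Proof of* (ii). Fix $\varphi\in C^\infty(S)$ and let $M\to\infty$. Put $V=M^{m+1}/(m+1)$. Put $a=M^3$ in the presence of cavity radiation, and $a=M^m$ in its absence. In the cases under consideration, $\tau:=a/V\to0$.

*Step* 1: *a nonnegative surface source.* Solve the source-free state equation separately in $F$ and in $\Omega_2$, with $v=V+a\varphi$ on $S$. Solutions exist by the truncation argument of Lemma 3.1. The same test functions show that $y\ge y_*$ and that $|v-V|\le a\|\varphi\|_\infty$ in $F$. In particular, $y/M\to1$ uniformly in $F$.

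The two solutions together satisfy (3.1) with $f=g\,dS$, where
$$g=k_1\partial_nv|_{\Omega_1}-k_2\partial_nv|_{\Omega_2}$$
is smooth. Boundary estimates for the bounded harmonic function $(v-V)/a$ show that the first term is $O(a)$.

For the second term, put $\hat v=v/V$. For $M\ge1$,
$$y^4/V\ge\hat v^{4/(m+1)}\ge(\hat v-\tfrac12)/8.$$
For large $M$, the function $\hat v$ is therefore a subsolution in $\Omega_2$ of the Laplace equation with the Robin condition

$$
k_2\partial_n\psi+\tfrac18\varepsilon\sigma(\psi-\tfrac34)=0\quad\text{on }\Gamma .
$$

The solution of this problem with value $1+\tau\varphi$ on $S$ has the form $\psi_0+\tau\psi_1$, with $\psi_0,\psi_1$ independent of $M$. It dominates $\hat v$ and agrees with it on $S$. The function $\psi_0\le1$ is nonconstant, so Hopf's lemma gives $-\partial_n\psi_0\ge c>0$ on $S$.

Consequently, $g\ge V(c-C_\varphi\tau)>0$ for large $M$. Thus $y$ is the state of a source to which Theorem 4.1(ii) applies.

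*Step* 2: *the limit with radiation, for $2<m<3$.* Let $\tilde\varphi$ be harmonic in $\Omega_1$, equal to $\varphi$ on $S$, and zero on $\overline{\Omega_0}$. Put $q=k_1\partial_n\tilde\varphi$ on $\Sigma$.

These fluxes are dense in $L^2(\Sigma)$. Indeed, let $\xi$ be orthogonal to all of them. By Green's formula, the harmonic function in $\Omega_1$ with values $\xi$ on $\Sigma$ and $0$ on $S$ has zero normal derivative on $S$. It vanishes by unique continuation, so $\xi=0$. The fluxes with mean zero are then dense in $L^2_0(\Sigma)$, and we choose $\varphi$ with $\bar q=0$.

Put $d=(v-V)/a-\tilde\varphi\in H^1_0(F)$ and $\rho=\sigma(y^4-M^4)/a$ on $\Sigma$. Then

$$
\int_Fk\nabla d\cdot\nabla\xi+\langle G\rho,\xi\rangle=\langle q,\xi\rangle\qquad\forall\xi\in H_0^1(F).\tag{5.2}
$$

On $\Sigma$ we have $\rho=\Phi(d)$, where
$$\Phi(s)=\frac\sigma a\Big(\big((m+1)(V+as)\big)^{4/(m+1)}-M^4\Big).$$
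Here $\Phi(0)=0$, and $\Phi'=4\sigma M^{3-m}(1+o(1))$ uniformly on the range of $d$. Testing with $\Phi(d)$ gives

$$
cM^{3-m}\|\nabla d\|^2_{L^2(F)}+\langle G\rho,\rho\rangle\le\langle q,\rho-\bar\rho\rangle .
$$

By (B.2), $\rho-\bar\rho$ is bounded in $L^2(\Sigma)$, and $d\to0$ in $H^1(F)$. Equation (5.2) then shows that $\rho-\bar\rho\rightharpoonup G^{-1}q$. The last inequality also gives $\limsup\langle G\rho,\rho\rangle\le\langle q,G^{-1}q\rangle$, so the convergence is strong.

Let $c_M^4$ be the mean of $y^4$ over $\Sigma$. Since $y/M\to1$ uniformly,
$$y-c_M\to G^{-1}q/(4\sigma)\quad\text{in }L^2(\Sigma).$$
These limits are dense in $L^2_0(\Sigma)$.

*Step* 3: *the remaining cases.* If $m=3$, or if $G=0$, the equation for $v$ in $F$ is linear. Hence $v=V+M^m\psi$ with $\psi$ independent of $M$. With $c_M=M$, we obtain $y-c_M\to\psi$ uniformly.

The traces $\psi|_\Sigma$ are dense in $L^2(\Sigma)$. To see this, let $\xi$ be orthogonal to them, and solve the same symmetric linear problem with source $\xi$ on $\Sigma$ and zero values on $S$. The solution has zero normal derivative on $S$. It vanishes in $\Omega_1$, hence also in $\Omega_0$, and so $\xi=0$.

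*Step* 4: *conclusion.* In each case $y-c_M\to\psi$ in $L^2(\Sigma)$, for a set of $\psi$ that is dense modulo constants. Since $v$ is harmonic in $\Omega_0$ and $y/M\to1$ uniformly, $\nabla y\to\nabla\mathcal P\psi$ locally uniformly. By Runge's theorem, these limits are dense among the gradients of harmonic functions on $\Omega_0$.

Finally, Theorem 4.1(ii) approximates each of these states uniformly by states of inductors; its proof applies also when $G=0$. By harmonicity of $v$, the gradients converge locally uniformly in $\Omega_0$. ∎

We now determine what remains attainable at high power. For $\xi$ on $\Sigma$, let $\mathcal E\xi$ solve $\operatorname{div}(k\nabla\mathcal E\xi)=0$ in $\Omega\setminus\Sigma$, with values $\xi$ on $\Sigma$ and $0$ on $\Gamma$. Outside $\overline{\Omega_0}$ we have $\mathcal E\xi(x)=\langle p(x,\cdot),\xi\rangle$ with a continuous kernel $p\ge0$. Put

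$$
\chi=\mathcal E1,\qquad e=-k_1\partial_n\chi|_\Sigma,\qquad\mathfrak c=\int_\Sigma e .
$$

For a measure $f$ on $\overline{\Omega_1}$ that does not charge $\Sigma$, let $\mathcal Bf=\int p(x,\cdot)\,df(x)\in L^1(\Sigma)$. If $f$ is nonnegative and nonzero, define

$$
\mathcal Z(f):=\frac1{4\sigma(m+1)}\,\nabla\mathcal P\,G^{-1}\Big(\frac{\mathfrak c\,\mathcal Bf}{\int\chi\,df}-e\Big).
$$

The argument of $G^{-1}$ has mean zero, so this is well defined by Lemma B.2.

**THEOREM 5.2 (high-power law).** *Let $m<3$.*

(i) *Let $f_n$ be sources on $\overline{\Omega_1}$ with powers $P_n\to\infty$ and $f_n/P_n\overset{*}{\rightharpoonup}f$. Suppose that neither $f_n$ nor $f$ charges $\Sigma$. Then $\theta_n\to\infty$, and*
$$\theta_n^{2-m}\nabla y_n\to\mathcal Z(f)\quad\text{locally uniformly in }\Omega_0 .$$

(ii) *At a fixed frequency, the limits of $\theta_n^{2-m}\nabla y_n$ along inductors with $P_n\to\infty$ are exactly the fields $\mathcal Z(f)$ with $0\ne f\in\mathcal F_\omega$. Their positive multiples are dense, for locally uniform convergence, among the gradients of harmonic functions on $\Omega_0$.*

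*Proof.* (i) We drop the index $n$ from the states. Put $V=\theta^{m+1}/(m+1)$, $\rho=\sigma(y^4-\theta^4)$ and $\mathcal D(\psi,\xi)=\int_\Omega k\nabla\mathcal E\psi\cdot\nabla\mathcal E\xi$. Testing (3.1) with $\mathcal E\xi$ gives

$$
\mathcal D(v-V,\xi)+\langle G\rho,\xi\rangle=\langle q_n,\xi\rangle,\qquad q_n:=\mathcal Bf_n-Ve+r_n,\tag{5.3}
$$

where $\langle r_n,\xi\rangle=-\int_\Gamma k_2v\,\partial_n\mathcal E\xi$. The energy balance $\int_\Gamma\varepsilon\sigma(y^4-y_0^4)=P_n$ implies

$$
\|r_n\|_\infty\le C\|v\|_{L^1(\Gamma)}\le C(1+P_n)^{(m+1)/4}=o(P_n).
$$

With $\xi=1$, equations (5.3) and (5.1) yield

$$
\int\chi\,df_n=\mathfrak cV+O(\theta^{2m-2})+o(P_n).
$$

Since $\chi\ge c>0$ on $\overline{\Omega_1}$, it follows that $\theta\to\infty$. This conclusion does not use the convergence of $f_n/P_n$. Using that convergence, we also get $\mathfrak cV/P_n\to\int\chi\,df$.

The map $x\mapsto p(x,\cdot)\in L^1(\Sigma)$ is bounded and continuous off $\Sigma$, and $f(\Sigma)=0$. Hence

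$$
q_n/V\to q:=\frac{\mathfrak c\,\mathcal Bf}{\int\chi\,df}-e\quad\text{in }L^1(\Sigma).
$$

We next show that $\rho/V$ is uniformly integrable. It is bounded in $L^1$ by (3.2), so the set $E=\{\rho>sV\}$ has measure at most $C/s$. For every nondecreasing Lipschitz function $\varphi$ with $\varphi(0)=0$,
$$\mathcal D(\psi,\varphi(\psi))=\int_\Omega k\nabla\mathcal E\psi\cdot\nabla\varphi(\mathcal E\psi)\ge0.$$
In (5.3), approximate $\mathbf 1_E$ by such functions of $v-V$. For large $s$, inequality (B.3) gives

$$
c_1\|(\rho/V-s)_+\|_{L^1(\Sigma)}\le\int_E|q_n|/V .
$$

The right-hand side tends to zero as $s\to\infty$, uniformly in $n$. The same argument applies to $-\rho$.

For smooth $\xi$, (5.1) shows that $\mathcal D(v-V,\xi)=o(V)$. Every weak $L^1$ limit of $\rho/V$ therefore equals $G^{-1}q$ up to a constant. On $\Sigma$,

$$
v-V=\frac{\theta^{m-3}}{4\sigma}\,\beta(y/\theta)\,\rho,\qquad\beta(s)=\frac{4(s^{m+1}-1)}{(m+1)(s^4-1)} .
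$$

The function $\beta$ is bounded and continuous with $\beta(1)=1$, and $y/\theta\to1$ in measure by (3.2). By uniform integrability, the factor $\beta(y/\theta)$ does not affect the weak limits. Now apply $\nabla\mathcal P$, and use $\nabla y=y^{-m}\nabla v$ together with the locally uniform convergence $y/\theta\to1$. This proves (i).

(ii) The Joule heats of inductors form a cone, and no member of $\mathcal F_\omega$ charges $\Sigma$. The description of the limits thus follows from (i) and Theorem 4.1(i).

For the density, let $\chi_F$ equal $1$ in $F$, be harmonic in $\Omega_2$, and vanish on $\Gamma$. Then $g_0=-k_2\partial_n\chi_F$ is strictly positive on $S$. Since $\chi_F-\chi$ vanishes on $\Sigma\cup\Gamma$, Green's formula gives $\mathcal B(g_0\,dS)=e$.

Let $g_1\in C(S)$ satisfy $\int_S\chi g_1=0$. For small $t>0$, the measure $(g_0+tg_1)\,dS$ lies in $\mathcal F_\omega$. Its image under $\mathcal Z$ is a positive multiple of $\nabla\mathcal PG^{-1}\mathcal B(g_1\,dS)$.

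The functions $\mathcal B(g\,dS)$, $g\in C(S)$, are dense in $L^1(\Sigma)$. Indeed, if $\xi\in L^\infty(\Sigma)$ annihilates them, then $\mathcal E\xi=0$ on $S$. Hence $\mathcal E\xi$ vanishes in $\Omega_2$ and, by unique continuation, in $\Omega_1$, so $\xi=0$. Those with mean zero are therefore dense in $L_0^1(\Sigma)$. Lemma B.2 and Runge's theorem complete the proof. ∎

In particular, the rate in Theorem 5.1(i) is attained. For $m\le2$, radiation limits the size of the cavity gradient, although its shape can still be approximated freely.

**COROLLARY 5.3.** *In the three-layer furnace, problem* (P) *has the following properties.*

(i) *If $m\le2$, then $\mathcal V(z)\ge\frac12(\|z\|_{L^2}-C)_+^2$, and $\{z:\mathcal V(z)=0\}$ is compact in $L^2(\Omega')^3$.*

(ii) *If $m<2$ and $z\neq0$ is the gradient of a harmonic function on $\Omega_0$, then every minimizing sequence has bounded Joule power.*

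(iii) *If $2<m\le3$, or if $G$ is replaced by zero, then $\mathcal V(z)=0$ for every such gradient.*

*Proof.* Assertions (i) and (iii) follow from Theorem 5.1. For (ii), Theorem 5.2(ii) provides $f\in\mathcal F_\omega$ with $\int_{\Omega'}\mathcal Z(f)\cdot z>0$. Along a corresponding sequence of inductors, $\nabla y_n=\theta_n^{m-2}(\mathcal Z(f)+o(1))$. Hence $\mathcal V(z)<\frac12\|z\|^2_{L^2}$.

On the other hand, $P_n\to\infty$ implies $\theta_n\to\infty$, whatever the frequencies. By Theorem 5.1(i), the objective then tends to $\frac12\|z\|_{L^2}^2$, so such a sequence cannot be minimizing. ∎

## Appendix A. Tools for linear elliptic equations.

The following statements are known. The trace inequality is due to Adams [Ada73]. The regularity assertions belong to the Sobolev–Campanato theory on Lipschitz domains [GR01].

**LEMMA A.1.** *Let $D\subset\mathbb R^3$ be a bounded Lipschitz domain. Let $a$ on $D$ and $b$ on $\partial D$ be measurable and lie between positive constants.*

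(i) *There is $\lambda_0>1$ with the following property. If $\phi\in H^1(D)$ satisfies $\int_Da\nabla\phi\cdot\nabla\xi=\int_D\Phi\cdot\nabla\xi$ for all $\xi\in H^1(D)$, then $[|\nabla\phi|^2]_\lambda\le C[|\Phi|^2]_\lambda$ for $1<\lambda<\lambda_0$.*

(ii) *Let $\nu$ be a signed measure on $\overline D$ with $[\nu]_\lambda<\infty$ for some $\lambda\in(1,2]$. Then*
$$\|\xi\|_{L^{2\lambda}(|\nu|)}\le C[\nu]_\lambda^{1/(2\lambda)}\|\xi\|_{H^1(D)}.$$
*The solution of $\int_Da\nabla v\cdot\nabla\xi+\int_{\partial D}bv\xi=\int\xi\,d\nu$ satisfies $\|v\|_{H^1(D)}+\|v\|_{C^\alpha(\overline D)}\le C[\nu]_\lambda$ for some $\alpha>0$.*

*The constants and exponents depend on $a$ and $b$ only through their bounds.*

To apply [GR01] in (ii), note that the trace inequality gives $|\int\xi\,d\nu|\le C[\nu]_\lambda r^{\lambda-1/2}\|\xi\|_{H^1}$ for $\xi$ supported in a ball of radius $r$. The functional thus has Campanato exponent $2\lambda-1>1$.

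## Appendix B. Properties of the radiation operator.

Let $K$ be the integral operator on $\Sigma$ with kernel

$$
w(x,x')=\frac{n(x)\cdot(x'-x)\ \,n(x')\cdot(x-x')}{\pi|x-x'|^4}
$$

if the open segment from $x$ to $x'$ lies in $\Omega_0$, and $w=0$ otherwise. The radiation operator is $G=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon$.

We use the following facts; see [Tii97, LT01] and [DKSTY11, Appendix B]. The kernel $w$ is symmetric and nonnegative, $K1=1$, and the kernel of $I-K$ consists of the constants. The measure $w(x,x')\,dS(x')$ describes where a ray from $x$, with direction distributed by the cosine law, first meets $\Sigma$.

Expanding the inverse gives $G=\varepsilon-\sum_{n\ge0}\varepsilon K((1-\varepsilon)K)^n\varepsilon$. The sum has a symmetric kernel $h\ge\varepsilon_l^2w$ with $\int_\Sigma h(x,\cdot)=\varepsilon(x)$. Therefore

$$
G\rho(x)=\int_\Sigma h(x,x')\big(\rho(x)-\rho(x')\big)\,dS(x'),
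$$

$$
\langle G\rho,\xi\rangle=\frac12\iint h(x,x')\big(\rho(x)-\rho(x')\big)\big(\xi(x)-\xi(x')\big).\tag{B.1}
$$

**LEMMA B.1.** *There are $\gamma,c_1,\delta_0>0$ such that every $\rho\in L^2(\Sigma)$ satisfies*

$$
\langle G\rho,\rho\rangle\ge\gamma\|\rho-\bar\rho\|^2_{L^2(\Sigma)},\tag{B.2}
$$

$$
\langle G\rho,\mathbf 1_{\{\rho>s\}}\rangle\ge c_1\|(\rho-s)_+\|_{L^1(\Sigma)}\qquad\text{whenever }|\{\rho>s\}|\le\delta_0.\tag{B.3}
$$

*These constants can be chosen in terms of $\Omega_0$ and $\varepsilon_l$.*

*Proof.* Each point of $\Sigma$ is the vertex of a cone in $\Omega_0$ of fixed aperture and height $r_0$. By the cosine law, there is $c_0>0$ with
$$\int_{|x-x'|\ge r_0}w(x,x')\,dS(x')\ge2c_0\quad\text{for almost all }x.$$
On this range, $w\le1/(\pi r_0^2)$. By Schur's test, $K$ is the sum of an operator of norm at most $1-2c_0$ and a Hilbert–Schmidt operator. Thus $I-K$ is a nonnegative Fredholm operator whose kernel consists of the constants. Together with $h\ge\varepsilon_l^2w$, this proves (B.2).

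Let $\delta_0=c_0\pi r_0^2$ and $c_1=\varepsilon_l^2c_0$. If $E=\{\rho>s\}$ has measure at most $\delta_0$, then $\int_{\Sigma\setminus E}h(x,\cdot)\ge c_1$. Hence

$$
\langle G\rho,\mathbf 1_E\rangle=\int_E\int_{\Sigma\setminus E}h(x,x')\big(\rho(x)-\rho(x')\big)\ge c_1\int_E(\rho-s).\qquad∎
$$

**LEMMA B.2.** *Put $C_\Sigma=4/(\gamma\delta_0)$, and let $R_0>0$. Suppose that $\rho\in L^2(\Sigma)$ has median zero and that*
$$\langle G\rho,\mathbf 1_{\{\rho>s\}}\rangle\le R_0\quad\text{for almost all }|s|\le C_\Sigma R_0.$$
*Then $\|\rho\|_{L^1(\Sigma)}\le CR_0$. In particular, $G$ is an isomorphism of $L^1_0(\Sigma)$.*

*Proof.* Let $s_0=C_\Sigma R_0/2$ and
$$T=\min\{\rho_+,s_0\}=\int_0^{s_0}\mathbf 1_{\{\rho>s\}}\,ds.$$
Since $T$ vanishes on half of $\Sigma$, we have $\|T-\bar T\|_{L^2}^2\ge\frac12\|T\|_{L^2}^2$. By (B.1) and (B.2),

$$
\tfrac\gamma2s_0^2\,|\{\rho\ge s_0\}|\le\langle GT,T\rangle\le\langle G\rho,T\rangle\le s_0R_0 .
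$$

Thus $|\{\rho\ge s_0\}|\le\delta_0$. Apply (B.3) at a level $s\in(s_0,2s_0)$ for which the hypothesis holds. This gives $\|\rho_+\|_{L^1}\le2s_0|\Sigma|+R_0/c_1$. Since $\langle G\rho,1\rangle=0$, the same argument applies to $-\rho$.

Taking $R_0=\|G\rho\|_{L^1}$ shows that $\|\rho-\bar\rho\|_{L^1}\le C\|G\rho\|_{L^1}$. By density, this extends to $L^1(\Sigma)$. The range of $G$ in $L^1_0(\Sigma)$ is therefore closed. It contains $L^2_0(\Sigma)$ by (B.2), so it is all of $L^1_0(\Sigma)$. ∎
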